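# Convexificators and leave-one-out Abadie qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong Kuhn–Tucker conditions in multiobjective programming are often studied under an Abadie qualification in which the objectives are omitted one at a time. It follows from a Mangasarian–Fromovitz qualification, and also from the Abadie qualification with no objective omitted. We ask whether it is more than the disjunction of these two. For locally Lipschitz quasiconvex data and arbitrary bounded upper semi-regular convexificators, the two Abadie qualifications coincide when there are at least $r+2$ objectives, where $r$ is the codimension of the linearized cone. This bound is sharp. It also holds for definable Lipschitz data in general position, without a set constraint. For differentiable problems without a set constraint, we determine exactly which families of gradients allow the two qualifications to differ, for quasiconvex data, for definable $C^1$ data and for $C^\infty$ data. For unconstrained differentiable quasiconvex problems, the leave-one-out qualification is precisely the disjunction.

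*Keywords:* Multiobjective programming; Constraint qualification; Convexificator; Helly's theorem; Positive dependence

## 1. Introduction

A Kuhn–Tucker condition for a multiobjective problem is called strong when every objective has a positive multiplier. At an arbitrary efficient point, no assumption on the constraints alone can guarantee this, so the qualifications used for the purpose also involve the objectives. The most direct one is Abadie's condition for the set of feasible points at which no objective is worse than at the reference point. It is very restrictive: if the reference point is isolated in that set, the linearized cone must be $\{0\}$.

Maeda [1] relaxed the condition by omitting one objective at a time. His device was carried over to nonsmooth problems by Preda and Chiţescu [2], Giorgi, Jiménez and Novo [3], and Li and Zhang [4]. Golestani and Nobakhtian [5] formulated three qualifications through convexificators: a Mangasarian–Fromovitz condition (CQ1), the leave-one-out Abadie condition (CQ2), and the full Abadie condition (CQ3). They proved

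$$(\mathrm{CQ1})\Longrightarrow(\mathrm{CQ2})\Longleftarrow(\mathrm{CQ3}).$$

Later work has sought weaker qualifications, notably in the smooth case [6–8]. To our knowledge, the converse question has not been considered. Does (CQ2) cover any problem that is covered by neither (CQ1) nor (CQ3)? More generally, when does omitting an objective gain anything?

In this paper we study the *gap*, the situation in which (CQ2) holds and (CQ3) fails. Let $m$ be the number of objectives and $r$ the codimension of the linearized cone. For Lipschitz quasiconvex data, a gap forces $m\le r+1$ (Theorem 1). The same is true without a set constraint for definable Lipschitz data in general position (Theorem 3).

For differentiable problems without a set constraint, with the gradients as convexificators, we find all families of gradients that admit a gap. Theorem 2 does this for quasiconvex data. Theorem 4 does it for definable $C^1$ data, which include analytic and semialgebraic $C^1$ data. There a gap has exactly three possible sources, and each can be realized by polynomials. Proposition 1 treats $C^\infty$ data. For unconstrained problems, these results tell us when (CQ2) is just "(CQ1) or (CQ3)" (Corollary 1).

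Several ideas come from elsewhere. Helly-type reductions of the number of convex objectives appear in Ward [9]. The minimal infeasible subsystems of a linear system are classically described by minimal positive dependencies; see [10]. The proof of Theorem 4 can be read as a nonlinear counterpart of that description, in which two new types occur. Extracting a small infeasible subsystem at a minimax point is a standard device of generalized linear programming [11].

The paper is organized as follows. Section 2 collects definitions and auxiliary facts. Section 3 contains the theorems, together with examples that test their hypotheses.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm of $\mathbb R^\ell$, and also for the cardinality of an index set. The symbols $\operatorname{co}$, $\operatorname{cl}$ and $\operatorname{ri}$ denote convex hull, closure and relative interior. For $A\subset\mathbb R^\ell$, put

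$$A^-=\{v\mid\langle\xi,v\rangle\le0\ \ \forall\xi\in A\},\qquad A^s=\{v\mid\langle\xi,v\rangle<0\ \ \forall\xi\in A\}.$$

Let $K(v,\rho)=\{tv'\mid 0<t<\rho,\ |v'-v|<\rho\}$. The contingent cone $T(A,0)$ is the closed cone of those $v$ for which every $K(v,\rho)$ meets $A$.

A closed set $\partial^*h(x)$ is an *upper semi-regular convexificator* of $h$ at $x$ [12] if

$$h^+(x;v):=\limsup_{t\downarrow0}\frac{h(x+tv)-h(x)}{t}\le\sup_{\xi\in\partial^*h(x)}\langle\xi,v\rangle\qquad\forall v\in\mathbb R^\ell .$$

Let $h$ be Lipschitz near $0$, with $h(0)=0$. If $h^+(0;v)<0$, then $h<0$ on some $K(v,\rho)$. The Clarke subdifferential $\partial_Ch$ is upper semicontinuous and satisfies Lebourg's mean value theorem [13]. Hence, for every $\varepsilon>0$ and all $x,x'$ near $0$, there is $\xi\in\partial_Ch(0)$ with

$$|h(x)-h(x')-\langle\xi,x-x'\rangle|\le\varepsilon|x-x'|.\tag{1}$$

A function is *quasiconvex* if its sublevel sets are convex. If $h$ is quasiconvex and differentiable at $0$, then $h(x)\le h(0)$ implies $\langle\nabla h(0),x\rangle\le0$.

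We call finitely many functions *tame* if their restrictions to some closed ball about $0$ are definable in one o-minimal expansion of the real field. Semialgebraic functions are tame, and so are real analytic ones [14]. Definability is preserved by Boolean operations and projections. We use two facts from [15, Chapter 4]:

- the boundary of a definable subset of a subspace $V$ has dimension less than $\dim V$;
- $\dim(\operatorname{cl}Y\setminus Y)<\dim Y$ for every nonempty definable $Y$.

Applying the second fact to $\{(t,v)\mid t>0,\ tv\in Y\}$ gives

$$\dim T(Y,0)\le\dim Y.\tag{2}$$

Now let $B_e$ be finitely many nonempty compact convex subsets of an $r$-dimensional space $U$. An index set $P$ is *dependent* if $0\in\operatorname{co}\bigcup_{e\in P}B_e$. A *circuit* is a minimal dependent set. By Carathéodory's theorem, a circuit has at most $r+1$ elements. If $P$ is nonempty and not dependent, separation gives a unit vector $d$ in the span of $\bigcup_{e\in P}B_e$ such that $\langle\cdot,d\rangle$ has a negative maximum on this union.

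For single vectors $B_e=\{a_e\}$, the following facts are classical [16,17].

**(V1)** If $C$ is a circuit, then $\sum_{e\in C}\gamma_ea_e=0$ with all $\gamma_e>0$, and every proper subfamily is linearly independent. Thus $W=\operatorname{span}\{a_e\mid e\in C\}$ has dimension $|C|-1$. Any $u$ with $\langle a_e,u\rangle\le0$ for all $e\in C$ is orthogonal to $W$.

**(V2)** For every index set $P$ there is $u\in U$ with $\langle a_e,u\rangle\le0$ for all $e\in P$, the inequality being strict whenever $e$ lies in no circuit contained in $P$.

**Lemma 1.** *If a circuit $C$ has $r+1$ elements, then there is $c>0$ such that*

$$\max_{e\in C}\ \min_{\xi\in B_e}\langle\xi,d\rangle\ge c|d|\qquad\forall d\in U.$$

**Proof.** We may assume $r\ge1$. Let $\Sigma$ be the set of selections $(\xi_e)\in\prod_{e\in C}B_e$ whose convex hull contains $0$. It is nonempty and closed. By minimality of $C$, no $r$ points of a selection have $0$ in their convex hull. By Carathéodory's theorem, each member of $\Sigma$ is therefore the vertex set of a nondegenerate simplex with $0$ in its interior. So $\Sigma$ is also open in the connected set $\prod_{e\in C}B_e$, and equals it.

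Given $d\ne0$, let $\xi_e$ minimize $\langle\cdot,d\rangle$ on $B_e$. Since $0$ is interior to the resulting simplex, some $\langle\xi_e,d\rangle$ is positive. Compactness of the unit sphere gives $c$. □

## 3. The gap between the Abadie qualifications

Consider the problem

$$(\mathbf P)\qquad\min\ (f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad g_j(x)\le0\ \ (j=1,\dots,n),\quad x\in Q,$$

where $Q\subset\mathbb R^\ell$ is convex. We fix a feasible point and translate it to $0$. Throughout, all the functions are Lipschitz near $0$ and are equipped with bounded upper semi-regular convexificators there. Efficiency of $0$ is not assumed.

Let $I=\{1,\dots,m\}$, and let $E$ be the disjoint union of $I$ and the set of active constraint indices. Put $h_e=f_e-f_e(0)$ for $e\in I$ and $h_e=g_e$ for $e\in E\setminus I$. With $S$ the feasible set, we write

$$A_e=\operatorname{co}\partial^*h_e(0),\qquad L=T(Q,0)\cap\bigcap_{e\in E}A_e^-,$$

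$$S^\circ=\{x\in S\mid h_i(x)\le0\ \ \forall i\in I\},\qquad S^k=\{x\in S\mid h_i(x)\le0\ \ \forall i\in I\setminus\{k\}\}.$$

**Definition 1.** The qualifications of [5] are:

- **(CQ1)** $T(Q,0)\cap\bigcap_{e\in E\setminus\{k\}}A_e^s\ne\emptyset$ for every $k\in I$;
- **(CQ2)** $L\subset T(S^k,0)$ for every $k\in I$;
- **(CQ3)** $L\subset T(S^\circ,0)$.

We say that (P) has a *gap* if (CQ2) holds and (CQ3) fails.

Each of (CQ1) and (CQ3) implies (CQ2) [5, Proposition 1]. The linearized cone $L$ is closed and convex. Put

$$V=\operatorname{span}L,\qquad U=V^\perp,\qquad r=\dim U,$$

and decompose points as $x=w+u$ with $w\in V$ and $u\in U$. Finally, let

$$E_0=\Big\{e\in E\ \Big|\ \max_{\xi\in A_e}\langle\xi,v\rangle=0\ \ \forall v\in L\Big\}.$$

If $e\notin E_0$, the support function of $A_e$ is nonpositive on $L$ and negative somewhere on $L$. By convexity it is negative on all of $\operatorname{ri}L$.

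In (CQ2), different sets $S^k$ may approach a given direction along unrelated sequences. The next lemma shows that, for quasiconvex or tame data, they all meet a single translate of $U$.

**Lemma 2.** *Suppose that (P) has a gap. Then $L\ne\{0\}$ and $I\subset E_0$.*

*Suppose also that the $h_e$ are quasiconvex, or that they are tame and $0\in\operatorname{int}Q$. Then there is $\eta\in(0,1)$ such that, for every $\delta\in(0,\eta)$, there exist $w\in V$ with $0<|w|<\delta$ and $u_k\in U$ $(k\in I)$ satisfying:*

(a) *$|u_k|\le\delta|w|$ and $w+u_k\in S^k$ for all $k\in I$;*

(b) *$h_e(w)\le\delta|w|$ for all $e\in E$;*

(c) *no $u\in U$ with $|u|\le\eta|w|$ satisfies both $w+u\in Q$ and $h_e(w+u)\le0$ for all $e\in E_0$.*

**Proof.** Since $T(S^\circ,0)$ is a closed cone that does not contain $L$, there is a unit vector $v\in\operatorname{ri}L\setminus T(S^\circ,0)$. Choose $\eta\in(0,1)$ so that $K=K(v,2\eta)$ misses $S^\circ$, the inactive constraints hold on $K$, and $h_e<0$ on $K$ for all $e\in E\setminus E_0$. By (CQ2), $K$ meets $S^k$, necessarily at a point where $h_k>0$. Hence $k\in E_0$, which proves the first assertion.

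Let $B_0$ be a closed ball about $0$, small enough that each $S^k\cap B_0$ is convex, respectively definable. Given $\delta$, put

$$Y_k=\{w\in V\mid w+u\in S^k\cap B_0\text{ for some }u\in U\text{ with }|u|\le\delta\langle v,w\rangle\}.$$

The set $O=\{v'\in\operatorname{ri}L\mid|v'-v|<\eta/2\}$ is open in $V$. We have $O\subset T(Y_k,0)$. Indeed, for $v'\in O$, (CQ2) gives points $t_pv_p\in S^k$ with $t_p\downarrow0$ and $v_p\to v'$. The $U$-components of $v_p$ tend to $0$, while $\langle v,v'\rangle>0$.

We claim that some $v'\in O$ satisfies $tv'\in Y_k$ for all $k$ and all small $t>0$.

In the quasiconvex case, $Y_k$ is convex and contains $0$. The convex cone that it generates has the same interior in $V$ as its closure $T(Y_k,0)$. So $v'=v$ works.

In the tame case, (2) shows that the contingent cones at $0$ of the boundaries of the $Y_k$ in $V$ have dimension less than $\dim V$. Choose $v'\in O$ outside all of them. For small $\rho$, the connected set $V\cap K(v',\rho)$ meets each $Y_k$ and misses its boundary. It is therefore contained in each $Y_k$, and the claim follows.

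Take $w=tv'$ with $t$ small. Then (a) holds, and (b) holds because $h_e^+(0;v')\le0$. Since $\big|w/|w|-v\big|<\eta$, we have $w+u\in K$ whenever $|u|\le\eta|w|$. This gives (c). □

**Theorem 1.** *Suppose that the functions $h_e$ are quasiconvex. If $m\ge r+2$, then (CQ2) and (CQ3) are equivalent. In particular, they are equivalent for every choice of the convexificators when $m\ge\ell+1$.*

**Proof.** Suppose that there is a gap, and apply Lemma 2. For $i\in I$, let $K_i$ be the convex set of those $u\in U$ for which $|u|\le\eta|w|$, $w+u\in Q$, and $h_e(w+u)\le0$ for all $e\in\{i\}\cup(E_0\setminus I)$. The point $u_k$ lies in every $K_i$ with $i\ne k$. Since $m\ge r+2$, any $r+1$ of these sets meet. By Helly's theorem all of them meet, contrary to Lemma 2(c). For the last assertion, a gap requires $L\ne\{0\}$, and hence $r\le\ell-1$. □

The bound is attained for every $r$.

**Example 1.** Let $U$ be a subspace of dimension $r<\ell$, and let $a_1,\dots,a_{r+1}$ be a circuit spanning $U$. Take no constraints and $f_i(w+u)=\langle a_i,u\rangle+|w|^2$, with the gradients as convexificators. Then $L=U^\perp$ and $S^\circ=\{0\}$, so (CQ3) fails. On the other hand (CQ1) holds, and hence so does (CQ2).

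We now turn to exact criteria. By a problem *with gradients* $(a_e)_{e\in E}$ we mean one in which $Q=\mathbb R^\ell$, each $h_e$ is differentiable at $0$ with gradient $a_e$, and $\partial^*h_e(0)=\{a_e\}$. The objects $L$, $U$, $r$ and $E_0=\{e\mid a_e\in U\}$ then depend only on these vectors.

By (V1) and (V2), $E_0$ is the union of the circuits. Adding their relations gives

$$\sum_{e\in E_0}\lambda_ea_e=0\quad\text{with all }\lambda_e>0.\tag{3}$$

Moreover, the $a_e$ with $e\in E_0$ span $U$. Indeed, if $x$ is orthogonal to all of them and $v\in\operatorname{ri}L$, then $v+\theta x\in L$ for small $\theta$, so $x\in V$.

In the constructions below we always take $h_e=\langle a_e,\cdot\rangle$ for $e\notin E_0$. To verify (CQ2), it then suffices to find vectors $s_k\in U$ such that

$$h_e(w+|w|^2s_k)\le0\qquad\forall w\in V,\quad k\in I,\quad e\in E_0\setminus\{k\}.\tag{4}$$

Indeed, for $v\in\operatorname{ri}L$ and small $\theta>0$, the point $\theta v+\theta^2|v|^2s_k$ then belongs to $S^k$.

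For $k\in I$, let $N_k$ be the set of those $e\in E_0$ such that every circuit containing $e$ also contains $k$.

**Theorem 2.** *For given vectors $(a_e)_{e\in E}$, the following are equivalent.*

(i) *Some problem with these gradients and quasiconvex functions $h_e$ has a gap.*

(ii) *Some problem with these gradients, convex semialgebraic $C^1$ data and $S^\circ=\{0\}$ has a gap.*

(iii) *$L\ne\{0\}$, $I\subset E_0$, and there is $e\in E_0$ such that every $N_k$, $k\in I$, meets $H=\{e\}\cup(E_0\setminus I)$.*

**Proof.** Clearly (ii) implies (i).

(i) ⇒ (iii). Take $w$ and $u_k$ from Lemma 2. By part (c) with $u=0$, there is $e\in E_0$ with $h_e(w)>0$. Define $H$ by this $e$, and suppose that

$$R=\{k\in I\mid N_k\cap H=\emptyset\}$$

is nonempty. Since $k\in N_k$, we have $e\notin R$. Quasiconvexity gives

$$\langle a_j,u_k\rangle=\langle a_j,w+u_k\rangle\le0\qquad\forall j\in E_0\setminus\{k\}.\tag{5}$$

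Let $k\in R$ and $j\in E_0\setminus R$. We claim that $j$ lies in a circuit that avoids $k$. For $j\in H$ this is the definition of $R$. Otherwise $j\in I\setminus R$, so there is $j'\in N_j\cap H$. Some circuit contains $j'$ and avoids $k$, and that circuit contains $j$. This proves the claim, and (5) and (V1) give

$$\langle a_j,u_k\rangle=0\qquad\forall k\in R,\quad j\in E_0\setminus R.\tag{6}$$

Consider the matrix $\Gamma=(\lambda_j\langle a_j,u_k\rangle)_{j,k\in R}$. Its off-diagonal entries are nonpositive by (5), and its columns sum to zero by (3) and (6). For small $\kappa>0$, the matrix $\mathrm{Id}-\kappa\Gamma$ is column stochastic, so it fixes a probability vector $\theta$. Thus $\Gamma\theta=0$. Together with (6), this shows that $\sum_{k\in R}\theta_ku_k$ is orthogonal to all $a_j$ with $j\in E_0$, and therefore vanishes.

Hence $w$ is a convex combination of the points $w+u_k$, $k\in R$. At each of them $h_e\le0$, because $e\notin R$. This contradicts $h_e(w)>0$.

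(iii) ⇒ (ii). Put $\nu=-\sum_{j\in H}a_j$. For $k\in I\setminus\{e\}$, apply (V2) to $E_0\setminus\{k\}$. We obtain $s_k\in U$ with $\langle a_j,s_k\rangle\le0$ for $j\in E_0\setminus\{k\}$, strictly if $j\in N_k$. Since $k\notin H$ and $N_k$ meets $H$, we have $\langle\nu,s_k\rangle>0$, and we normalize this number to $1$. If $e\in I$, put $s_e=0$. Define

$$h_e(x)=\langle a_e,x\rangle+\big(\max\{0,\,|w|^2-\langle\nu,u\rangle\}\big)^2,\qquad h_j(x)=\langle a_j,x\rangle\quad(j\ne e).$$

These functions have the required properties and satisfy (4). If $x\in S^\circ$, then (3) forces the squared term to vanish and $\langle a_j,u\rangle=0$ for all $j\in E_0$. So $u=0$, and then $w=0$. As $L\ne\{0\}$, (CQ3) fails. □

We next drop quasiconvexity. For $e\in E_0$, let $B_e$ be the orthogonal projection of $\partial_Ch_e(0)$ onto $U$. Dependence and circuits now refer to these sets. For $C^1$ data with the gradients as convexificators, $B_e=\{a_e\}$ and the notions are those used above.

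**Lemma 3.** *Suppose that the $h_e$ are tame, $0\in\operatorname{int}Q$, and (P) has a gap. For every sufficiently small $\varepsilon>0$ there exist a closed ball $\mathbb B\subset U$ about $0$, functions $\varphi_e:\mathbb B\to\mathbb R$ $(e\in E_0)$, points $u^*,u_k\in\frac14\mathbb B$ $(k\in I)$ and a circuit $C$ with the following properties, where $\Phi=\max_{e\in E_0}\varphi_e$.*

(a) *For each $e\in E_0$ and $u,u'\in\mathbb B$, some $\xi\in B_e$ satisfies $|\varphi_e(u)-\varphi_e(u')-\langle\xi,u-u'\rangle|\le\varepsilon|u-u'|$.*

(b) *$\Phi>0$ on $\mathbb B$, and $\varphi_e(u_k)\le0$ whenever $e\ne k$.*

(c) *$\varphi_e(u^*)=\Phi(u^*)$ for all $e\in C$.*

(d) *If $|C|=r+1$, then $I\subset C$.*

**Proof.** Choose $c\in(0,1]$ that serves in Lemma 1 for all circuits with $r+1$ elements. Require also that every nonempty nondependent $P\subset E_0$ admit a unit vector $d$ in the span of $\bigcup_{e\in P}B_e$ with

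$$\langle\xi,d\rangle\le-c\qquad\forall\xi\in\textstyle\bigcup_{e\in P}B_e.\tag{7}$$

Let $\varepsilon<c/2$. Apply Lemma 2 with $\delta\le c\eta/8$ so small that the ball of radius $2\delta$ lies in $Q$ and (1) holds on it for all $h_e$. Let $\mathbb B$ have radius $\eta|w|$, and put $\varphi_e(u)=h_e(w+u)$. Then (a) and (b) hold, and $u_k\in\frac14\mathbb B$.

Let $u^*$ minimize $\Phi(u)+\frac c2|u|$ on $\mathbb B$. Then $\frac c2|u^*|\le\Phi(0)\le\delta|w|$, so $u^*\in\frac14\mathbb B$. Let $P$ be the set of indices attaining the maximum $\Phi(u^*)$. If $P$ were not dependent, a short step in the direction (7) would lower the minimized function, because $-c+\varepsilon+c/2<0$. So $P$ contains a circuit $C$, which proves (c).

If $|C|=r+1$ and some $k\in I$ is not in $C$, then (a), (b) and Lemma 1 give

$$0\ge\max_{e\in C}\varphi_e(u_k)\ge\Phi(u^*)+(c-\varepsilon)|u_k-u^*|>0.$$

This contradiction proves (d). □

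We say that the data are in *general position* if no set of at most $r$ indices of $E_0$ is dependent. Equivalently, any $r$ or fewer of these functions have a common direction of Clarke descent in $U$.

**Theorem 3.** *Suppose that the $h_e$ are tame and in general position, and that $0\in\operatorname{int}Q$. If (P) has a gap, then some circuit contains $I$. In particular, (CQ2) and (CQ3) are equivalent when $m\ge r+2$.*

**Proof.** Every circuit has exactly $r+1$ elements, so Lemma 3(d) applies. □

For $C^1$ data we can dispense with general position and obtain a complete list of the sources of a gap.

**Theorem 4.** *For given vectors $(a_e)_{e\in E}$, the following are equivalent.*

(i) *Some problem with these gradients and tame $C^1$ data has a gap.*

(ii) *Some problem with these gradients, polynomial data and $S^\circ=\{0\}$ has a gap.*

(iii) *$L\ne\{0\}$, $I\subset E_0$, and there is a circuit $C$ of one of the following types:*

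- **(T1)** $I\subset C$;
- **(T2)** $|C|\le r-1$;
- **(T3)** *$|C|=r$, and each of the two open half-spaces of $U$ bounded by $\operatorname{span}\{a_e\mid e\in C\}$ contains $a_i$ for at most one $i\in I$.*

**Proof.** Clearly (ii) implies (i).

(i) ⇒ (iii). Lemma 2 gives $L\ne\{0\}$ and $I\subset E_0$. Suppose that no circuit is of type (T1), (T2) or (T3). Choose $\Lambda\ge1$ bounding all $|a_e|$. Choose $c\in(0,1]$ so that (7) holds and, for every circuit $C'$ with $|C'|=r$, whose vectors span a hyperplane $W'$ of $U$,

$$\max_{e\in C'}\langle a_e,y\rangle\ge c|y|\quad\forall y\in W',\qquad\operatorname{dist}(a_e,W')\ge c\quad\text{if }e\in E_0,\ a_e\notin W'.\tag{8}$$

The first inequality is Lemma 1 in the space $W'$. Apply Lemma 3 with $\varepsilon\le c^2/(10\Lambda)$.

Since (T1) fails, Lemma 3(d) gives $|C|\le r$. Since (T2) fails, $|C|=r$. Let $W$ be the hyperplane of $U$ spanned by the vectors of $C$. Since (T3) fails, there are distinct $p,q\in I$ and a unit normal $\nu\in U$ to $W$ with $\langle a_p,\nu\rangle>0$ and $\langle a_q,\nu\rangle>0$. Partition $E_0$ into $E^+$, $D$ and $E^-$ according as $\langle a_e,\nu\rangle$ is positive, zero or negative. Put

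$$X=\{u\in\mathbb B\mid\varphi_e(u)\le0\ \ \forall e\in D\}.$$

This compact set contains $u_p$ and $u_q$. We shall find a point of $X$ that satisfies all the remaining inequalities as well.

*Step 1: a comparison estimate.* Let $C'\subset D$ be a circuit whose vectors span $W$. Suppose that $u'\in\mathbb B$ and $\varphi_e(u')=\sigma\ge0$ for all $e\in C'$. For $u\in X$, write $u-u'=y+\zeta\nu$ with $y\in W$. By (8) and Lemma 3(a),

$$0\ge\max_{e\in C'}\varphi_e(u)\ge\sigma+c|y|-\varepsilon(|y|+|\zeta|).$$

Therefore

$$\sigma\le\varepsilon|\zeta|,\qquad|y|\le\frac{2\varepsilon}{c}|\zeta|\le\frac{c}{5\Lambda}|\zeta|.\tag{9}$$

For $e\in E^+\cup E^-$ it follows that

$$|\varphi_e(u)-\varphi_e(u')-\zeta\langle a_e,\nu\rangle|\le\Lambda|y|+\varepsilon(|y|+|\zeta|)\le\tfrac c2|\zeta|.$$

Since $|\langle a_e,\nu\rangle|\ge c$ and $\sigma\le\frac c2|\zeta|$, we obtain

$$\zeta\langle a_e,\nu\rangle\le0\ \Longrightarrow\ \varphi_e(u)\le\varphi_e(u')-\sigma,\tag{10}$$

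$$\zeta\langle a_e,\nu\rangle\ge0\ \Longrightarrow\ \varphi_e(u)\ge\varphi_e(u').\tag{11}$$

*Step 2: the two parts of $X$.* Apply Step 1 with $C'=C$, $u'=u^*$ and $\sigma=\Phi(u^*)>0$. By (9), the height $\zeta(u)=\langle\nu,u-u^*\rangle$ never vanishes on $X$. Since $\varphi_e(u^*)\le\sigma$ for all $e\in E_0$, (10) shows that:

- points of $X$ of negative height satisfy $\varphi_e\le0$ for all $e\in E^+$;
- points of $X$ of positive height satisfy $\varphi_e\le0$ for all $e\in E^-$.

By Lemma 3(b), $\varphi_p(u_p)>0$ and $\varphi_q(u_q)>0$. Hence $u_p$ and $u_q$ both have positive height.

*Step 3: the lowest point of the upper part.* Let $\hat u$ minimize the height on the compact set $\{u\in X\mid\zeta(u)\ge0\}$. Then $\zeta(\hat u)>0$, so $\varphi_e(\hat u)\le0$ for all $e\in D\cup E^-$. By (9),

$$|\hat u-u^*|\le\tfrac65\zeta(\hat u)\le\tfrac65|u_p-u^*|.$$

As $u^*,u_p\in\frac14\mathbb B$, the point $\hat u$ is interior to $\mathbb B$.

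The set $P=\{e\in D\mid\varphi_e(\hat u)=0\}$ is dependent. Otherwise, take $d\in W$ as in (7), or $d=0$ if $P$ is empty. For small $\theta>0$ and $e\in P$,

$$\varphi_e(\hat u+\theta(d-\nu))\le\theta(-c+2\varepsilon)<0.$$

Then $\hat u+\theta(d-\nu)$ would be a point of $X$ of smaller positive height, which is impossible.

Thus $P$ contains a circuit $C'$. Its vectors lie in $W$, and $|C'|\ge r$ because (T2) fails. So they span $W$. Apply Step 1 with this circuit, $u'=\hat u$ and $\sigma=0$. Neither $u_p$ nor $u_q$ is lower than $\hat u$, so (11) gives

$$\varphi_e(\hat u)\le\min\{\varphi_e(u_p),\varphi_e(u_q)\}\le0\qquad\forall e\in E^+.$$

The last inequality holds because $p\ne q$. Hence $\Phi(\hat u)\le0$, contrary to Lemma 3(b).

(iii) ⇒ (ii). Write $t=|w|^2$. In each case we choose vectors $s_k\in U$ and define $h_e$ for $e\in C\cup I$. For the remaining $e\in E_0$, we put $h_e(x)=\langle a_e,x\rangle-Mt$, where $M$ exceeds all the numbers $\langle a_e,s_k\rangle$.

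Every $h_e$ will be a polynomial with gradient $a_e$ at $0$ that equals $\langle a_e,x\rangle$ when $w=0$. In particular, $S^\circ\cap U=L\cap U=\{0\}$. It therefore suffices to check (4) for $e\in C\cup I$, and to show that no point of $S^\circ$ has $w\ne0$.

In case (T1), put $h_e(x)=\langle a_e,x\rangle+t$ for $e\in C$. By (V1), there are $s_k\in U$ with $\langle a_e,s_k\rangle=-1$ for all $e\in C\setminus\{k\}$. This gives (4). On $S^\circ$ we have $0\ge\sum_{e\in C}\gamma_eh_e=t\sum_{e\in C}\gamma_e$, so $w=0$.

In cases (T2) and (T3), let $W$ be the span of the vectors of $C$, and let $Z=U\cap W^\perp$. Write $u=y+z$ with $y\in W$ and $z\in Z$, and let $b_e$ be the $Z$-component of $a_e$. Choose pairwise distinct points $s_k\in Z$, $k\in I$, such that

$$\langle b_i,s_k\rangle\le|b_i|\quad\forall i,k\in I,\qquad\langle b_k,s_k\rangle=|b_k|\quad\forall k\in I.\tag{12}$$

This is possible for the following reasons.

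- If $b_k=0$, any point of the open unit ball of $Z$ will do.
- If $b_k\ne0$, the point $\beta_k=b_k/|b_k|$ satisfies (12). In case (T3) these points are distinct.
- In case (T2) we have $\dim Z\ge2$. All points of the hyperplane $\{s\in Z\mid\langle\beta_k,s\rangle=1\}$ close to $\beta_k$ satisfy (12), so distinct choices are available.

For $e\in C\cup I$, define

$$h_e(x)=\langle a_e,x\rangle-|b_e|\,t+\psi_e(x),\qquad\psi_e(x)=t\prod_{k\in I\setminus\{e\}}|z-ts_k|^2 .$$

At $x=w+ts_k$ we have $\psi_e(x)=0$ for $e\ne k$. Since $b_e=0$ for $e\in C$, (12) gives (4).

Now let $x\in S^\circ$ with $t>0$. From $0\ge\sum_{e\in C}\gamma_eh_e(x)=\sum_{e\in C}\gamma_e\psi_e(x)$ we get $\psi_e(x)=0$ for all $e\in C$. Hence $z=ts_k$ for some $k\in I$. Also $\langle a_e,u\rangle\le0$ for all $e\in C$, so $y=0$ by (V1). By (12) and the distinctness of the points $s_i$, we obtain $h_k(x)=\psi_k(x)>0$, a contradiction. □

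The following example illustrates type (T3).

**Example 2.** Consider the unconstrained problem in $\mathbb R^3$ with

$$f_1=x,\qquad f_2=-x+4y^4-z^2,\qquad f_3=z-y^2,\qquad f_4=-z-y^2.$$

Here $L$ is the $y$-axis, $r=2$ and $S^\circ=\{0\}$. The points

$$(4y^4,y,0),\qquad(0,y,0),\qquad(0,y,2y^2),\qquad(0,y,-2y^2)$$

belong to $S^1,S^2,S^3,S^4$, respectively. So (CQ2) holds, although (CQ1) and (CQ3) both fail. The circuit $\{1,2\}$ is of type (T3).

It remains so if we add any number of objectives with gradient $(1,0,0)$. By Theorem 4, polynomial problems in $\mathbb R^3$ with a gap can therefore have arbitrarily many objectives, in contrast with Theorem 1. If instead we add one objective with gradient $(1,0,1)$, no circuit is of any of the three types. Then no choice of analytic higher-order terms in the five objectives produces a gap.

Tameness cannot be replaced by smoothness.

**Proposition 1.** *Some problem with gradients $(a_e)_{e\in E}$ and $C^\infty$ data has a gap if and only if $L\ne\{0\}$ and $I\subset E_0$.*

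**Proof.** Necessity is the first assertion of Lemma 2. Conversely, for $i\in I$ take a nonnegative $C^\infty$ function $\chi_i$ on $\mathbb R$ whose zero set is

$$\{0\}\cup\{1/p\mid p\in\mathbb N,\ p\not\equiv i\pmod m\}.$$

Put $h_i(x)=\langle a_i,x\rangle+\chi_i(|w|^2)$, and let the constraints be linear. Every $w\in L$ with $|w|^2=1/p$ and $p\equiv k\pmod m$ lies in $S^k$, so (CQ2) holds. Since $\sum_i\chi_i$ is positive on $(0,\infty)$, (3) gives $S^\circ=\{0\}$. □

We can now answer the first question of the Introduction for unconstrained problems.

**Corollary 1.** *Suppose that $Q=\mathbb R^\ell$ and no constraint is active. Then*

$$(\mathrm{CQ2})\iff(\mathrm{CQ1})\ \text{or}\ (\mathrm{CQ3})$$

*in each of the following cases:*

1. *the objectives are quasiconvex and differentiable at $0$, with the gradients as convexificators;*
2. *the objectives are tame and in general position, and $\partial^*f_i(0)\subset\partial_Cf_i(0)$ for all $i$;*
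3. *the objectives are tame and $C^1$, with the gradients as convexificators, unless $L\ne\{0\}$, $I=E_0$ and some circuit is of type (T2) or (T3).*

*In the situation excluded in case 3, there are polynomial objectives with the same gradients for which (CQ2) holds while (CQ1) and (CQ3) fail.*

**Proof.** It suffices to show that a gap implies (CQ1). In case 1, Theorem 2 gives an index $e$ that lies in every $N_k$, so any circuit containing $e$ equals $I$. In cases 2 and 3, $I$ is a circuit by Theorems 3 and 4. Thus no set $I\setminus\{k\}$ is dependent, and separation gives (CQ1).

In the excluded situation, Theorem 4 provides a polynomial problem with a gap. The vectors $a_i$ span $U$ and satisfy (3), so $m\ge r+1$. The circuit of type (T2) or (T3) has at most $r$ elements and therefore omits some $k\in I$. Then (CQ1) fails for this $k$. □

In these three cases, if $0$ is isolated in $S^\circ$ and $L\ne\{0\}$, then (CQ2) is simply equivalent to the Mangasarian–Fromovitz condition (CQ1). Differentiability cannot be dropped from case 1, even for convex objectives.

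**Example 3.** In $\mathbb R^2$, take

$$f_1=\max\{x+y^2,0\},\qquad f_2=-x+y^2,$$

with $\partial^*f_1(0)=\{(0,0),(1,0)\}$ and $\partial^*f_2(0)=\{(-1,0)\}$. Then $L$ is the $y$-axis, $S^1=\{x\ge y^2\}$, $S^2=\{x\le-y^2\}$ and $S^\circ=\{0\}$. Thus (CQ2) holds and (CQ3) fails. Condition (CQ1) fails because $0\in A_1$. Here $m=r+1$, in agreement with Theorem 1.

The results do not extend to Maeda's Guignard-type condition, in which each $T(S^k,0)$ is replaced by its closed convex hull.

**Example 4.** In $\mathbb R^3$, put $q_k=y^2-kz^2$ for $k=1,2,3$, and

$$f_1=x+q_2^2q_3^2,\qquad f_2=x+q_1^2q_3^2,\qquad f_3=-x+q_1^2q_2^2.$$

With the gradients as convexificators, $L=\{x=0\}$, the data are in general position, and $m=r+2$. Each $S^k$ contains the two lines $\{x=0,\ q_k=0\}$, which span $L$. So the Guignard-type condition holds. However, (CQ1) fails, and considering $f_1+f_2+2f_3$ shows that $S^\circ=\{0\}$.

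We close by collecting the results in Table 1. In every row, a gap requires $L\ne\{0\}$ and $I\subset E_0$. The last three rows concern problems with prescribed gradients. For nonsmooth data we have given necessary conditions only.

| Data | Further condition for a gap | Status |
|---|---|---|
| Lipschitz, quasiconvex | $m\le r+1$ | necessary; bound attained |
| Lipschitz, tame, in general position, $0\in\operatorname{int}Q$ | a circuit contains $I$ | necessary |
| Differentiable, quasiconvex | Theorem 2(iii) | exact |
| Tame $C^1$, analytic or polynomial | a circuit of type (T1), (T2) or (T3) | exact |
| $C^\infty$ | none | exact |

**Table 1.** When (CQ2) can hold without (CQ3).
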